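# The Sharp Dimension Threshold for High-Dimensional Linear Regression under Weak Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaya (2026) estimates a time-series regression with $K$ regressors, $T$ observations, heteroskedastic errors and linear feedback of known horizon $h$ by averaging least squares over $h+1$ subsamples. This requires $K/T<1/(h+1)$, a restriction that looks like a by-product of splitting the sample. We show that it is a limit of the model itself. Above this threshold, no estimator of a single coefficient is consistent over the model, even with Gaussian errors of known variances, bounded coefficients and a well-conditioned design. Below it, a reweighted estimator is consistent for every well-conditioned design, with no condition on subsamples or leverage and no knowledge of $h$. If the variances are known up to scale, the rate $\sqrt T$ is attainable everywhere below the threshold. For the homoskedastic one-period model of Mikusheva and Sølvsten (2025), the threshold is exactly $1/2$.

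## 1 Introduction

Weak exogeneity allows today's regression error to move tomorrow's regressors. With few regressors, such *feedback* causes only a vanishing bias in ordinary least squares (OLS). Mikusheva and Sølvsten (2025) (henceforth M&S) found that the bias persists when the *aspect ratio* $K/T$ has a positive limit, and corrected it under homoskedasticity. Alaya (2026) allows for heteroskedasticity with the Divide-and-Conquer (DaC) estimator, which runs OLS on observations spaced $h+1$ periods apart. Both methods restrict the aspect ratio far more than OLS does. This leaves a basic question: how many regressors can *any* method tolerate?

In this paper, we answer that question in the model of those two papers, where feedback is linear, constant over time and of fixed horizon $h$. Consistent estimation for all well-conditioned designs is possible if $\lim K/T<1/(h+1)$ and impossible if $\lim K/T>1/(h+1)$.

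The negative half is the main result. We construct two families of data generating processes (DGPs) whose coefficients have opposite signs, but under both of which the outcome appears independent of the regressors. The positive half needs a new estimator, because DaC subsamples can be singular at any aspect ratio. When the variances are known up to scale, the transition is abrupt: the attainable error jumps from order $T^{-1/2}$ to order one.

Our closest predecessors are Alaya (2026) and M&S. Relative to the former, we remove the conditioning assumption on each subsample and the need to know $h$, and we prove that the remaining restriction is necessary. For arbitrary designs with $h=1$ and homoskedastic errors, the guarantee of M&S covers $K<T/5$ (Lemma 1 and Theorem 3 of the arXiv version). We reach every aspect ratio below $1/2$ and rule out every aspect ratio above it. Our positive results use Alaya's spaced subsamples and two ideas of M&S: the reduction to at most $h+1$ regressors, and the centring of an oblique projection through trace equations.

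Mikusheva, Sølvsten, and Jing (2026) construct correctly centred estimators under general exclusion restrictions. They take the controls to be strictly exogenous and allow identification to be weak. We show that knowing the controls to be strictly exogenous changes what is possible.

A second related literature gives negative results under feedback. Chamberlain (2022) shows that identification fails in short panels with heterogeneous slopes; see Bonhomme (2025) for a survey. The lower bound of Khamaru et al. (2021), as stated by Lin et al. (2023), allows arbitrary dependence on the past and takes $T$ of order at least $K^3$. Neither setting confines feedback to a fixed linear filter. The first step of our construction resembles the weakness of lagged instruments for persistent panel regressors (Blundell and Bond 1998). The second is a nonlinear change of variables for Gaussian measures in the tradition of Ramer (1974), with an aim similar to quiet planting (Bandeira et al. 2021).

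**General notation.** Limits are taken as $T\to\infty$. The positive constants $c,C$ do not depend on $T$ and may change from line to line. The canonical basis vectors are $e_1,e_2,\dots$

**Matrix notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\succeq$ for the Loewner order. Appendix B lists the standard facts that we use.

## 2 The soft Divide-and-Conquer estimator

The data are $y=(y_1,\dots,y_T)'$ and the $T\times K$ matrix $X=(x_1,\dots,x_T)'$, with
$$y_t=x_t'\beta+\varepsilon_t .$$
The target is $r'\beta$ for a known unit vector $r$.

For a spacing $m$, let $\mathcal I_v=\{t\le T:t\equiv v \bmod m\}$, $v=1,\dots,m$. Let $\Lambda_{v,\lambda}$ be the diagonal matrix with entries $1$ on $\mathcal I_v$ and $\lambda$ elsewhere, and let
$$\hat\beta_{v,\lambda}=(X'\Lambda_{v,\lambda}X)^{-1}X'\Lambda_{v,\lambda}y .$$
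DaC takes $m=h+1$ and $\lambda=0$, and averages over $v$. It is undefined if, for example, the regressors include seasonal dummies of period $h+1$. A positive $\lambda$ restores invertibility but brings back the feedback bias.

Our remedy is to average over many orders of magnitude of $\lambda$. Let $\mathcal D_T$ be the set of powers of two in $[T^{-1},T^{-1/2}]$. The *soft DaC estimator* is
$$\hat\beta=\frac1{m|\mathcal D_T|}\sum_{v=1}^m\sum_{\lambda\in\mathcal D_T}\hat\beta_{v,\lambda}.$$
As $\lambda$ grows, each direction in the column space of $X$ passes from being fitted by the subsample to being fitted by the other observations. Up to a negligible remainder, it contributes bias only near the value of $\lambda$ at which this happens. Averaging over about $\log T$ scales therefore dilutes the bias, whatever the design.

If $h$ is unknown, we use the largest $m$ for which $\lfloor T/m\rfloor-K\ge T/\log T$, and call it the *default spacing*. Any estimator in this paper is set to zero when its definition fails.

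## 3 Asymptotic theory

We consider sequences of DGPs indexed by $T$. Everything except $h$ and the constants in the following assumptions may vary with $T$.

**Assumption *Feedback Decomposition*.** *For a fixed $h\ge1$ and non-random vectors $\tilde x_t$ and $\alpha_l$,*
$$x_t=\tilde x_t+\sum_{l=1}^h\alpha_l\varepsilon_{t-l}.$$

**Assumption *Full-Sample Bounds*.** *With $\tilde X=(\tilde x_1,\dots,\tilde x_T)'$, the eigenvalues of $\tilde X'\tilde X/T$ lie in $[c,C]$. Also, $\|\beta\|\le C$ and $\max_l\|\alpha_l\|\le C$.*

**Assumption *Regular Errors*.** *The errors $\varepsilon_{1-h},\dots,\varepsilon_T$ are independent with mean zero, $\sigma_t^2:=\mathbb E[\varepsilon_t^2]\ge c$ and $\mathbb E[\varepsilon_t^4]\le C$.*

These assumptions are maintained throughout. They follow Alaya (2026), with his subsample eigenvalue bounds replaced by full-sample bounds. The bound on $\beta$ is not used in our positive results. It is included to strengthen the negative one.

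**Theorem 1 (Consistency for every design).** *Suppose $\limsup K/T<1/(h+1)$.*

*(i) If $m\ge h+1$ and $n:=\lfloor T/m\rfloor-K\ge T/\log T$, then*
$$r'(\hat\beta-\beta)=O_p\left(\frac{\sqrt{T/n}}{\log T}\right)=o_p(1).$$
*The default spacing meets these conditions for all large $T$.*

*(ii) If $m=h+1$ and $\sum_{t\in\mathcal I_v}\tilde x_t\tilde x_t'\succeq cTI$ for every $v$, then $\hat\beta$ differs from the DaC estimator by $o_p(T^{-1/2})$.*

By part (ii), the limit theory and confidence intervals of Alaya (2026) carry over to $\hat\beta$ whenever his assumptions hold.

The logarithmic rate can be improved if the variances are known up to scale, as they are under homoskedasticity. For $\gamma\in\mathbb R^h$, let $D(\gamma)$ be the $T\times T$ matrix with entries
$$D(\gamma)_{t+l,t}=\gamma_l\sigma_t^2,\qquad l=1,\dots,h,$$
and zeros elsewhere. (An unknown scale is fixed by using $\sigma_t^2/\sigma_1^2$, which changes only constants.) For a $T\times T$ matrix $A$, define $\mu(A)\in\mathbb R^h$ by $\gamma'\mu(A)=\langle A,D(\gamma)\rangle$. For $W$ of full column rank and $G$ with positive definite symmetric part, define
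$$A_W(G)=G-GW(W'GW)^{-1}W'G .$$

Take the subsample $\mathcal I=\mathcal I_1$ with spacing $h+1$. Let $D^\times(\gamma)$ keep those entries of $D(\gamma)$ that have exactly one index in $\mathcal I$, and put
$$\Gamma(\gamma)=D^\times(\gamma)-D^\times(\gamma)',\qquad G(\lambda,\gamma)=\Lambda_{1,\lambda}^{1/2}\big(I+\Gamma(\gamma)\big)\Lambda_{1,\lambda}^{1/2}.$$
Choose the largest $\lambda\in(0,1]$ for which the $h$ equations
$$\mu\big(A_X(G(\lambda,\gamma))\big)=0 \tag{1}$$
have a solution $\gamma\in[-1,1]^h$, and take the lexicographically first solution. With the resulting matrix $G$, set $\check\beta=(X'GX)^{-1}X'Gy$. Because $\Gamma$ is skew-symmetric, it changes the bias without changing the symmetric part of $X'GX$.

**Theorem 2 (Parametric rate for every design).** *If $\limsup K/T<1/(h+1)$ and the variances are known up to scale, then $\check\beta$ is well defined with probability approaching one and*
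$$r'(\check\beta-\beta)=O_p(T^{-1/2}).$$

We now come to the main result.

**Theorem 3 (Impossibility).** *Let $K/T\to\tau<1$, and suppose that one of the following holds:*

*(i) $\tau>1/(h+1)$;*

*(ii) $\tau>1/2$;*

*(iii) $\tau>C_*\log(h+1)/h$, where $C_*$ is an absolute constant.*

*Then there are constants $c,C,\delta>0$ and a variance sequence $(\sigma_t^2)$ of period $h+1$ such that*
$$\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathbb P}\ \mathbb P\big[|\hat\theta-r'\beta|\ge\delta\big]\ \ge\ \tfrac13. \tag{2}$$
*The supremum is over DGPs that satisfy the three assumptions with these constants and have $\varepsilon_t\sim N(0,\sigma_t^2)$. The infimum is over all estimators, including those that use $h$ and the variances. In cases (ii) and (iii), one can take $\sigma_t^2\equiv1$.*

**Corollary 1 (Sharp threshold).** *Let $K/T\to\tau\in(0,1)$ with $\tau\ne1/(h+1)$. An estimator of $r'\beta$ that is consistent along every sequence of DGPs satisfying the assumptions exists if and only if $\tau<1/(h+1)$. For $h=1$, the same is true when the errors are known to be i.i.d. standard normal.*

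For general $h$, case (iii) shows that homoskedasticity raises the threshold by at most a logarithmic factor.

The construction for case (i) has two parts. First, let the error variance fall geometrically within each block of $h+1$ periods and then reset. Let the feedback be proportional to $-(\varepsilon_{t-1}+\dots+\varepsilon_{t-h})$, and spend $T/(h+1)$ regressors on block dummies. Within a block, the first differences of the feedback and of the error are both dominated by $-\varepsilon_{t-1}$. Once the dummies are differenced out, feedback is therefore almost the same as contemporaneous endogeneity.

This is not enough, because any fixed discrepancy can be detected in a large sample. The second part uses the remaining regressors to conceal the discrepancy. We draw their exogenous parts at random and make the feedback direction a nonlinear function of that draw. The function is chosen so that the Jacobian of the map from shocks to data cancels the term in the likelihood that would reveal the feedback. Any positive fraction of $T$ is enough for this purpose, which is why the threshold is attained exactly.

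The feedback direction in case (i) can be taken arbitrarily close to $e_1$. The next result shows that it cannot in general be taken equal to $e_1$.

**Proposition 1 (Strictly exogenous controls).** *Suppose that $r=e_1$, that every $\alpha_l$ is a multiple of $e_1$, and that the variances are known up to scale. If $\limsup K/T<1/2$, then $\beta_1$ has a $\sqrt T$-consistent estimator for every fixed $h$.*

Thus, for $1/(h+1)<\tau<1/2$, allowing a small amount of feedback into the controls turns a problem with a parametric rate into one with no consistent estimator.

## 4 Conclusion

With heteroskedastic errors and linear feedback of horizon $h$, consistent estimation for all well-conditioned designs requires $h+1$ observations per regressor, and any larger ratio suffices. Several questions remain. We do not treat the boundary case, and we do not claim that the logarithmic rate of Theorem 1 is optimal. The variance ratio used in Theorem 3(i) grows as $\tau$ approaches the threshold. For $h\ge2$, the exact threshold under a prescribed variance ratio is open.

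## References

Alaya, Yassin (2026). "The Divide-and-Conquer estimator for high-dimensional linear regression under weak exogeneity". Working paper, Toulouse School of Economics.

Bandeira, Afonso S., Jess Banks, Dmitriy Kunisky, Cristopher Moore, and Alexander S. Wein (2021). "Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs". In: *Conference on Learning Theory*. arXiv:2008.12237.

Blundell, Richard and Stephen Bond (1998). "Initial conditions and moment restrictions in dynamic panel data models". In: *Journal of Econometrics* 87.1, pp. 115–143.

Bonhomme, Stéphane (2025). "Back to feedback: dynamics and heterogeneity in panel data". arXiv:2512.17576.

Boucheron, Stéphane, Gábor Lugosi, and Pascal Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chamberlain, Gary (2022). "Feedback in panel data models". In: *Journal of Econometrics* 226.1, pp. 4–20.

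Davidson, Kenneth R. and Stanislaw J. Szarek (2001). "Local operator theory, random matrices and Banach spaces". In: *Handbook of the Geometry of Banach Spaces*, Vol. 1, pp. 317–366.

Halmos, Paul R. (1969). "Two subspaces". In: *Transactions of the American Mathematical Society* 144, pp. 381–389.

Khamaru, Koulik, Yash Deshpande, Tor Lattimore, Lester Mackey, and Martin J. Wainwright (2021). "Near-optimal inference in adaptive linear regression". arXiv:2107.02266.

Lin, Licong, Mufang Ying, Suvrojit Ghosh, Koulik Khamaru, and Cun-Hui Zhang (2023). "Statistical limits of adaptive linear models: low-dimensional estimation and inference". arXiv:2310.00532.

Mikusheva, Anna and Mikkel Sølvsten (2025). "Linear regression with weak exogeneity". In: *Quantitative Economics* 16.2, pp. 367–403. arXiv:2308.08958.

Mikusheva, Anna, Mikkel Sølvsten, and Baiyun Jing (2026). "Estimation and exclusion restrictions in clustered linear models". arXiv:2508.12860.

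Ramer, Roald (1974). "On nonlinear transformations of Gaussian measures". In: *Journal of Functional Analysis* 15.2, pp. 166–187.

## A Proofs

The following notation is used in Sections A.1 and A.2. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)'$, and let $E$ be the $T\times h$ matrix with entries $E_{tl}=\varepsilon_{t-l}$. Let $[U_1,U_2]$ be an orthogonal matrix in which $U_1$ is a basis of $\operatorname{span}(r,\alpha_1,\dots,\alpha_h)$. Put
$$X_1=XU_1=\tilde X_1+E\Xi,\qquad X_2=XU_2=\tilde XU_2,\qquad r_1=U_1'r,$$
where $\tilde X_1=\tilde XU_1$ and $\Xi=(\alpha_1,\dots,\alpha_h)'U_1$. Then $X_1$ has at most $h+1$ columns and $X_2$ is non-random.

With $A=A_{X_2}(G)$, the matrix $X'GX$ is invertible exactly when $X_1'AX_1$ is. In that case, block inversion gives
$$r'(X'GX)^{-1}X'Gy-r'\beta=r_1'(X_1'AX_1)^{-1}X_1'A\varepsilon. \tag{3}$$
For non-random $A$, we have $\mathbb E[E'A\varepsilon]=\mu(A)$.

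### A.1 Preliminary lemmas

In this subsection, $\mathcal I$ is a set of periods that are more than $h$ apart. The diagonal matrix $\Lambda$ has entries $1$ on $\mathcal I$ and $\lambda\in(0,1]$ elsewhere. Constants do not depend on $\mathcal I$ or $\lambda$.

**Lemma 1 (The partialled Gram matrix).** *Suppose $|\mathcal I|-K\ge n>0$. Let $A=A_{X_2}(\Lambda)$ and $Q=\mathbb E[X_1'AX_1]$. Then*
$$\|Q^{-1/2}r_1\|^2\le\frac C{\lambda T},\qquad\|\Xi Q^{-1/2}\|^2\le\frac Cn,\qquad\|A^{1/2}\tilde X_1Q^{-1/2}\|\le1,$$
*and $X_1'AX_1\succeq Q/2$ with probability at least $1-CT/n^2$.*

*Proof.* We have $0\preceq A\preceq I$ and
$$Q=\tilde X_1'A\tilde X_1+\Xi'\,\mathbb E[E'AE]\,\Xi .$$
This gives the third bound. It also gives the first, since $r_1'(\tilde X_1'A\tilde X_1)^{-1}r_1=r'(\tilde X'\Lambda\tilde X)^{-1}r$.

Let $M_{\mathcal I}$ be the annihilator of the submatrix of $X_2$ with rows in $\mathcal I$. Its trace is at least $n$, and for every $z$,
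$$z'Az=\min_u\|\Lambda^{1/2}(z-X_2u)\|^2\ge z_{\mathcal I}'M_{\mathcal I}z_{\mathcal I}. \tag{4}$$
For $z=E\gamma$, the entries of $z_{\mathcal I}$ involve disjoint sets of errors and have variances at least $c\|\gamma\|^2$. Hence $\mathbb E[E'AE]\succeq cnI$, which gives the second bound.

Finally, $X_1'AX_1-Q$ is the sum of $\tilde X_1'AE\Xi$, its transpose, and $\Xi'(E'AE-\mathbb E[E'AE])\Xi$. By (B1) and the bounds just proved,
$$\mathbb E\|Q^{-1/2}(X_1'AX_1-Q)Q^{-1/2}\|_F^2\le C/n+CT/n^2 .$$
Since $n\le T$, Markov's inequality completes the proof. □

**Lemma 2 (Summability across scales).** *Let $W$ have full column rank and at most $K$ columns. There are numbers $\nu_\lambda\ge0$ with $\sum_{j\ge0}\nu_{2^{-j}}\le7K$ such that*
$$\|\mu(A_W(\Lambda))\|\le C(\sqrt\lambda\,\nu_\lambda+\lambda T).$$

*Proof.* We use the two-subspace decomposition (Halmos 1969). Choose an orthonormal basis $(w_i)$ of $\operatorname{col}(W)$ that diagonalises the form $w\mapsto\|w_{\mathcal I}\|^2$. The restrictions of the $w_i$ to $\mathcal I$ are mutually orthogonal, as are their restrictions to the complement. Denote their norms by $c_i$ and $s_i$. The projection onto $\operatorname{col}(\Lambda^{1/2}W)$ is
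$$P=\sum_i\frac{\Lambda^{1/2}w_iw_i'\Lambda^{1/2}}{c_i^2+\lambda s_i^2},$$
and $A_W(\Lambda)=\Lambda^{1/2}(I-P)\Lambda^{1/2}$.

The matrix $D=D(\gamma)$ vanishes on its diagonal and on $\mathcal I\times\mathcal I$. With $D^\times$ defined relative to $\mathcal I$,
$$\Lambda^{1/2}D\Lambda^{1/2}=\sqrt\lambda\,D^\times+\lambda(D-D^\times). \tag{5}$$
Both $D^\times$ and $D-D^\times$ have at most $h$ non-zero diagonals, so their norms are at most $C\|\gamma\|$. Moreover,
$$|\langle P,D^\times\rangle|\le2\|D^\times\|\nu_\lambda,\qquad\nu_\lambda:=\sum_i\frac{\sqrt\lambda\,c_is_i}{c_i^2+\lambda s_i^2}.$$
This proves the bound on $\mu$. A non-zero summand of $\nu_\lambda$ is at most $\min(u,1/u)$, where $u=\sqrt\lambda s_i/c_i$. Its sum over $\lambda=2^{-j}$ is therefore at most $2/(1-2^{-1/2})<7$. □

**Lemma 3 (Skew-symmetric weights).** *Let $\Gamma'=-\Gamma$ and $G=\Lambda^{1/2}(I+\Gamma)\Lambda^{1/2}$. Let $M$ be the annihilator of $\Lambda^{1/2}W$. Then*
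$$A_W(G)=\Lambda^{1/2}(M+M\Gamma M+R)\Lambda^{1/2},$$
*where $\|R\|\le\|\Gamma\|^2$ and $R+R'\succeq0$.*

*Proof.* Let $O$ be an orthonormal basis of $\operatorname{col}(\Lambda^{1/2}W)$. Then $A_W(G)=\Lambda^{1/2}A_O(I+\Gamma)\Lambda^{1/2}$. The middle factor is unchanged when multiplied by $M$ on both sides. Carrying out this multiplication gives the formula with
$$R=(O'\Gamma M)'(I+O'\Gamma O)^{-1}(O'\Gamma M).$$
Since $O'\Gamma O$ is skew-symmetric, the inverse has norm at most one and a positive definite symmetric part. □

### A.2 Consistency and rates

*Proof of Theorem 1.* (i) The condition on $n$ implies $m\le\log T$. By a union bound, the event $\mathcal E$ on which the last conclusion of Lemma 1 holds for all $v$ and all $\lambda\in\mathcal D_T$ has probability at least $1-C\log^4T/T$.

Fix $v$ and $\lambda$. By Lemma 1 and (B1),
$$\mathbb E\|Q^{-1/2}X_1'A\varepsilon\|\le C\sqrt{T/n}+Cn^{-1/2}\|\mu(A)\| .$$
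Equation (3) and Lemma 2, applied with $W=X_2$, then give
$$\mathbb E\big[1_{\mathcal E}|r'(\hat\beta_{v,\lambda}-\beta)|\big]\le C\sqrt{\frac Tn}\left(\frac1{\sqrt{\lambda T}}+\frac{\nu_\lambda}T+\sqrt\lambda\right).$$
Each of the three terms in parentheses has a bounded sum over $\mathcal D_T$. As $|\mathcal D_T|\ge c\log T$, the rate follows from Markov's inequality. The spacing $h+1$ satisfies the condition on $n$ for large $T$, so the default spacing is eventually at least $h+1$.

(ii) Apply Lemma 1 with $\lambda=1/T$. The additional assumption gives $X_2'\Lambda X_2\succeq cTI$ and $Q\succeq cTI$. Since $\|X\|^2=O_p(T)$, block inversion yields $\|(X'\Lambda X)^{-1}\|=O_p(1/T)$. Setting $\lambda=0$ changes $X'\Lambda X$ by $O_p(1)$, so the same bound holds at $\lambda=0$, and hence uniformly in $\lambda\in[0,1]$. In particular, $\|\hat\beta_{v,0}-\beta\|=O_p(1)$. The normal equations now give, uniformly in $\lambda$,
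$$\hat\beta_{v,\lambda}-\hat\beta_{v,0}=\lambda(X'\Lambda_{v,\lambda}X)^{-1}\sum_{t\notin\mathcal I_v}x_t(y_t-x_t'\hat\beta_{v,0})=O_p(\lambda).$$
The average of $\lambda$ over $\mathcal D_T$ is $O(T^{-1/2}/\log T)$. □

*Proof of Theorem 2.* By Lemma 1 with $\lambda=1$, the matrix $X$ has full column rank with probability approaching one. We first show that, for every such $X$ and all large $T$, equation (1) has a solution with $\lambda\ge\lambda_0$, where $\lambda_0>0$ is a constant.

Let $\gamma\ne0$, and let $u$ be supported on $\mathcal I$. For consecutive elements $t$ and $t+h+1$ of $\mathcal I$,
$$(\Gamma u)_{t+l}=\gamma_l\sigma_t^2u_t-\gamma_{h+1-l}\sigma_{t+l}^2u_{t+h+1},\qquad l=1,\dots,h .$$
Hence
$$|u_t|\le C\|(\Gamma u)_{t+1,\dots,t+h}\|/\|\gamma\|+C|u_{t+h+1}|.$$
Require $u$ to vanish at every $q$th element of $\mathcal I$ and at the last one. Back-substitution then gives $\|\Gamma u\|\ge c_q\|\gamma\|\|u\|$. For a large fixed $q$, these vectors form a space of dimension at least $(1-1/q)|\mathcal I|-1\ge K+cT$.

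Relative to $\mathcal I$ and its complement, $\Gamma$ consists of one off-diagonal block and its negative transpose. Each singular value of that block therefore occurs twice, and $\Gamma$ has at least $2K+cT$ singular values above $c\|\gamma\|$. Let $M$ be the annihilator of $\Lambda^{1/2}X$. As $\Gamma-M\Gamma M$ has rank at most $2K$, (B2) gives
$$\langle M\Gamma M,D^\times(\gamma)\rangle=\tfrac12\|M\Gamma M\|_F^2\ge cT\|\gamma\|^2 .$$
Combining this with (5) and Lemmas 2 and 3, applied with $W=X$, we obtain for $\|\gamma\|\le1$
$$\frac{\gamma'\mu(A_X(G(\lambda,\gamma)))}{\sqrt\lambda\,T}\ge c\|\gamma\|^2-C\|\gamma\|\left(\|\gamma\|^2+\frac{\nu_\lambda}T+\sqrt\lambda\right).$$
Choose a small radius $\gamma_0$ and then a large integer $j_0$. Some $\lambda=2^{-j}$ with $j_0\le j\le2j_0$ has $\nu_\lambda\le7K/j_0$. For that $\lambda$, the right-hand side is positive on the sphere $\|\gamma\|=\gamma_0$. By (B3), equation (1) has a solution. Put $\lambda_0=4^{-j_0}$. The solutions in $\Theta=[\lambda_0,1]\times[-1,1]^h$ form a non-empty compact set, so the estimator is well defined.

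We next bound (3) uniformly over $\Theta$. Write $A=A_{X_2}(G(\lambda,\gamma))$, $A_0=A_{X_2}(I)$ and $Q=\mathbb E[X_1'A_0X_1]$. By Lemma 3 and the equality in (4), the symmetric part of $A$ dominates $\lambda_0A_0$. By Lemma 1, with probability approaching one, the absolute value of (3) is therefore at most $CT^{-1/2}\|Q^{-1/2}X_1'A\varepsilon\|$ throughout $\Theta$. Since $A=A_0A$,
$$Q^{-1/2}X_1'A\varepsilon=Q^{-1/2}\tilde X_1'A_0A\varepsilon+Q^{-1/2}\Xi'\big(E'A\varepsilon-\mu(A)\big)+Q^{-1/2}\Xi'\mu(A). \tag{6}$$

The non-random matrix $A$ and its partial derivatives of any fixed order have bounded spectral norm on $\Theta$. To see this, replace $X_2$ by an orthonormal basis $O$ of its column space and use $\|(O'GO)^{-1}\|\le1/\lambda_0$. By Lemma 1 and (B1), the first two terms of (6) and their derivatives have bounded second moments. By (B4), their suprema over $\Theta$ are $O_p(1)$.

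For the last term, note that
$$A-A_X(G)=AX_1(X_1'AX_1)^{-1}X_1'A .$$
This matrix has rank at most $h+1$, and it has bounded norm by Lemma 3. Thus $\|\mu(A)\|\le C$ at every solution of (1) in $\Theta$. It follows that (6) is $O_p(1)$ at the selected solution. □

*Proof of Proposition 1.* Let $x$ be the first column of $X$, and let $M$ be the non-random annihilator of the other columns. In this proof, set $\Gamma(\gamma)=D(\gamma)-D(\gamma)'$.

Divide time into blocks of length $q$. Consider the vectors $u$ that vanish on the last $2h$ periods of each block and on any incomplete block. For a large fixed $q$, they form a space of dimension at least $2K+cT$. The matrix $\Gamma(\gamma)$ maps the pieces of $u$ from different blocks to vectors with disjoint supports.

Let $\|\gamma\|=1$, and let $l$ be the largest index with $\gamma_l\ne0$. As $t$ ranges over one piece, the columns $t$ and rows $t+l$ of $\Gamma(\gamma)$ form a triangular matrix of bounded size with diagonal entries $\gamma_l\sigma_t^2$. Hence $\|\Gamma(\gamma)u\|\ge c(\gamma)\|u\|$. This bound, with half the constant, holds in a neighbourhood of $\gamma$ that does not depend on $T$. By compactness, the constant can be chosen uniformly over the sphere. Fact (B2) now gives
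$$\|M\Gamma(\gamma)M\|_F^2\ge cT\|\gamma\|^2 .$$

Put $A=M+M\Gamma(\gamma)M$. The equation $\mu(A)=0$ is linear in $\gamma$. Its matrix has entries $\frac12\langle M\Gamma(e_l)M,M\Gamma(e_j)M\rangle$ and so dominates $cTI$. As $\|\mu(M)\|\le CT$, the solution is bounded. For this solution, $x'Ax=x'Mx$ and
$$\frac{x'Ay}{x'Mx}-\beta_1=\frac{x'A\varepsilon}{x'Mx}.$$
The numerator has mean zero and is $O_p(\sqrt T)$ by (B1). Writing $\tilde x=\tilde Xe_1$, the denominator is at least $\tilde x'M\tilde x+2\tilde x'M(x-\tilde x)\ge cT-O_p(\sqrt T)$. □

### A.3 Impossibility

The next lemma is the concealment step. To read it, think of $Y$ as the exogenous design, $\xi$ as the normalised errors, $B\xi b'$ as the feedback and $w$ as the outcome.

**Lemma 4 (Concealed feedback).** *There are absolute constants $\rho_0\in(0,1)$ and $C_0$ with the following property. Fix $\eta\in(0,1]$ and $\rho\in(0,\rho_0]$, and let $\eta T\le k\le T$. Let $B\in\mathbb R^{T\times(T+h)}$ and $J\in\mathbb R^{T\times T}$ satisfy*
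$$\|B\|\le\rho\eta,\qquad\|J-I\|\le\rho\eta .$$
*Let $\mathbb Q$ be the law of $(Z,w)$, where $Z$ is a $T\times k$ matrix of independent standard normals and $w\sim N(0,(I-B'B)^{-1})$ is independent of $Z$.*

*Then there are a random $T\times k$ matrix $Y$ with $\|Y\|<4\sqrt T$ and a unit vector $b=b(Y)$ with $\|b-e_1\|\le C_0\rho$ such that:*

*(i) if $\xi\sim N(0,I_{T+h})$ is independent of $Y$, the law of*
$$\mathcal T(Y,\xi):=\big(Y+B\xi b',\ \ \xi-B'JYb\big)$$
*is within $C_0\rho+o(1)$ of $\mathbb Q$ in total variation;*

*(ii) $Y$ can be coupled with a standard Gaussian matrix $Z$ so that $\|Y-Z\|\le3\|B\|\sqrt T$ with probability approaching one.*

*Proof.* All constants in $O(\cdot)$ are absolute, and $\rho_0$ is taken sufficiently small. Define
$$H=I-(I-BB')J,\qquad\Pi=(I+BB'J)^{-1}BB'J .$$
Both have norm $O(\rho\eta)$. For a scalar $s\in[1/2,2]$, to be chosen in Step 4, and for $\|Y\|<6\sqrt T$, put
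$$R=\Big(I-\frac skY'HY\Big)^{-1},\qquad R_*=\Big(I-\frac skY'H(I-\Pi)Y\Big)^{-1},\qquad b(Y)=\frac{Re_1}{\|Re_1\|}.$$
Since $\eta T\le k$, both $R-I$ and $R_*-I$ have norm $O(\rho)$, and so does $b-e_1$. Write $z=Yb$ and $v=B\xi$. Differentiation gives
$$db=\frac sk(I-bb')R\,\big(dY'Hz+Y'H\,dY\,b\big). \tag{7}$$
In particular, $b(\cdot)$ is Lipschitz in the spectral norm with constant $O(\rho/\sqrt T)$.

*Step 1: Invertibility.* Let $\mathcal O=\{(Y,\xi):\|Y\|<4\sqrt T,\ \|\xi\|<3\sqrt T\}$. Its image under $\mathcal T$ lies in the set where $\|Z\|\le5\sqrt T$ and $\|w\|\le4\sqrt T$. For $(Z,w)$ in that set and a unit vector $u$, define
$$v(u)=\Pi Zu+(I-\Pi)Bw,\qquad Y(u)=Z-v(u)u',\qquad\xi(u)=w+B'JY(u)u .$$
Here $v(u)$ is the unique solution of $v=Bw+BB'J(Zu-v)$. Consequently, $\mathcal T(Y,\xi)=(Z,w)$ holds exactly when $(Y,\xi)=(Y(u),\xi(u))$ for a fixed point $u$ of the map $u\mapsto b(Y(u))$.

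We have $\|v(u)\|=O(\rho\sqrt T)$, and $Y(u)$ is Lipschitz in $u$ with constant $O(\rho\sqrt T)$. The map is therefore a well-defined contraction of the unit sphere and has exactly one fixed point. Hence $\mathcal T$ is injective on $\mathcal O$.

If $\|Z\|\le3\sqrt T$ and $\|w\|\le2\sqrt T$, the preimage lies in $\mathcal O$. By (B5) and the law of large numbers, $\mathbb Q[\mathcal T(\mathcal O)]\to1$.

*Step 2: The Gaussian exponent.* Let $(Z,w)=\mathcal T(Y,\xi)$. As $\|b\|=1$,
$$\|Z\|_F^2=\|Y\|_F^2+2v'z+\|v\|^2 .$$
Using $(I-B'B)B'=B'(I-BB')$,
$$w'(I-B'B)w=\|\xi\|^2-\|v\|^2-2v'(I-BB')Jz+f(Y)$$
for a function $f$ of $Y$ alone. The density of $\mathbb Q$ at $\mathcal T(Y,\xi)$ thus has the form
$$f_1(Y)\exp\big(-\|\xi\|^2/2-\psi\big),\qquad\psi:=v'Hz . \tag{8}$$
Only $\psi$ links $Y$ and $\xi$. It can be of order $\sqrt T$, and we show next that the Jacobian cancels it.

*Step 3: The Jacobian.* The map $(Y,\xi)\mapsto(Y,w)$ has unit Jacobian determinant. With $w$ held fixed, $v=Bw+BB'JYb$, and so
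$$dZ=\mathcal L(dY)+\mathcal M(db),$$
where
$$\mathcal L(U)=U+BB'JUbb',\qquad\mathcal M(u)=BB'JYub'+vu' .$$
We have $\det\mathcal L=\det(I+BB'J)$ and $\mathcal L^{-1}(U)=U-\Pi Ubb'$. It follows that
$$\mathcal L^{-1}\mathcal M(u)=\Pi Yub'+vu'-(b'u)\Pi vb'. \tag{9}$$
By Sylvester's determinant identity, the Jacobian determinant of $\mathcal T$ is $\det\mathcal L\cdot\det(I_k+\Omega)$, where $\Omega u$ is obtained by substituting (9) for $dY$ in (7). Explicitly,
$$\Omega=\frac sk(I-bb')R\Big[\psi I+Y'H\Pi Y+b\big(z'H'\Pi Y-(v'\Pi'Hz)b'\big)+Y'H(I-\Pi)vb'\Big].$$
On $\mathcal O$, each term in the square brackets has norm $O(\rho k)$. Hence
$$\Omega=\frac{s\psi}kR+\frac skRY'H\Pi Y+\Delta,$$
where $\Delta$ has rank at most three and norm $O(\rho)$. Since $I+(s/k)RY'H\Pi Y=RR_*^{-1}$,
$$I+\Omega=RR_*^{-1}\Big(I+\frac{s\psi}kR_*+R_*R^{-1}\Delta\Big).$$
The factor $RR_*^{-1}$ depends only on $Y$. The term of rank at most three changes the log determinant by $O(\rho)$. We expand the rest in a power series, using $\psi/k=O(\rho)$. With $\kappa_s(Y)=\operatorname{tr}(R_*)/k$, the Jacobian determinant is
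$$f_2(Y)\exp\big(s\kappa_s(Y)\psi+O(\psi^2/k+\rho)\big),\qquad f_2>0. \tag{10}$$
In particular, $\mathcal T$ is a diffeomorphism from $\mathcal O$ onto its image.

*Step 4: The choice of $s$.* Let $\bar\kappa_s$ be the $\mathbb Q$-expectation of $\kappa_s(Z)$ given $\|Z\|\le3\sqrt T$. It is continuous in $s$ and equals $1+O(\rho)$. By the intermediate value theorem, we can fix $s\in[1/2,2]$ with $s\bar\kappa_s=1$.

On the convex set $\|Z\|\le3\sqrt T$, differentiation gives
$$|d\kappa_s|\le Ck^{-2}\|H\|\,\|Z\|_F\|dZ\|_F\le Ck^{-1}\|dZ\|_F .$$
By (B6), $\kappa_s(Z)=\bar\kappa_s+O_p(1/k)$.

Now draw $(Z,w)$ from $\mathbb Q$ conditioned on $\mathcal T(\mathcal O)$, and set $(Y,\xi_0)=\mathcal T^{-1}(Z,w)$. This defines $Y$. It also proves (ii), because $\|Y-Z\|=\|B\xi_0\|$ and the conditioning event has probability approaching one. As $Y-Z$ has rank at most one, $R_*(Y)-R_*(Z)$ has rank at most two and bounded norm. Thus $\kappa_s(Y)=\kappa_s(Z)+O(1/k)$, and with probability approaching one,
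$$|s\kappa_s(Y)-1|\le k^{-1/2}. \tag{11}$$

*Step 5: Approximate independence.* Fix $Y$ satisfying (11). Write $\psi=\|B'Hz\|\zeta$, where $\zeta$ is a linear function of $\xi$ that is standard normal when $\xi$ is. Note that $\|B'Hz\|=O(\rho\sqrt k)$. Multiplying (8) by (10), the conditional density of $\xi_0$ given $Y$ is proportional to
$$\exp(-\|\xi\|^2/2)\,\exp\big(O(\rho)(1+\zeta^2)\big)\,1\{\|\xi\|<3\sqrt T\}.$$
Under $N(0,I)$, the product of the last two factors is within $O(\rho)+o(1)$ of one in $L^1$, uniformly over such $Y$. The conditional law is therefore within $O(\rho)+o(1)$ of $N(0,I)$ in total variation. Replacing $\xi_0$ by an independent standard normal vector changes the law of $(Y,\xi_0)$ by at most $O(\rho)+o(1)$. Applying $\mathcal T$ proves (i). □

The next lemma reduces impossibility to finding a large subspace on which feedback resembles contemporaneous endogeneity.

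**Lemma 5 (A criterion for impossibility).** *There is an absolute constant $c_0>0$ with the following property. Fix $\phi\in\mathbb R^h$, $\eta\in(0,1]$, and variances bounded away from zero and infinity. Let $K/T\to\tau<1$. Suppose that for all large $T$ there is a $T\times d$ matrix $N$ with*
$$\|N\|\le C,\qquad k:=K-(T-d)\ge\eta T,\qquad\|N'D(\phi)N-I_d\|\le c_0\eta .$$
*Then (2) holds for these variances and some constants $c,C,\delta>0$.*

*Proof.* The assumptions are invariant under rotations of the regressors, so we may take $r=e_1$. Fix $\rho\le\min\{\rho_0,1/(8C_0)\}$ and put $c_0=\rho/2$.

Write $D=D(\phi)$. Let the columns of $W$ be an orthonormal basis of $\ker N'$, and let $L=[DN,\ W]$. Then $N'L=[N'DN,\ 0]$. For $u=(u_1',u_2')'$, this gives $\|u_1\|\le C\|Lu\|$, and then $Wu_2=Lu-DNu_1$ gives $\|u_2\|\le C\|Lu\|$. Hence $L$ and $L^{-1}$ have bounded norms.

Let $\Phi=\operatorname{diag}(\sigma_{1-h},\dots,\sigma_T)$. Let $S$ and $F$ be the $T\times(T+h)$ matrices that map the full error vector to $(\varepsilon_t)_{t=1}^T$ and $(\sum_l\phi_l\varepsilon_{t-l})_{t=1}^T$, respectively. Then $D=F\Phi^2S'$. For a small constant $a>0$, put
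$$B=aL^{-1}F\Phi,\qquad\Psi=(S-a^2F)\Phi,\qquad V=a^{-1}N'\Psi B' .$$
Since $N'D'(L')^{-1}=(L^{-1}DN)'=[I_d,\ 0]$, we have $V=[I_d,\ 0]+O(a^2)$ in norm. Define
$$J=I+V'(VV')^{-1}(N'L-V).$$
For small $a$, both $\|B\|$ and $\|J-I\|$ are at most $\rho\eta$. Moreover, $VJ=N'L$, so that $N'(aL-\Psi B'J)=0$. The columns of $aL-\Psi B'J$ therefore lie in $\operatorname{col}(W)$.

Draw $Y$ and $b$ as in Lemma 4. Given $Y$, define a DGP by
$$\tilde X=[LY,\ \sqrt T\,W],\qquad\alpha_l=a\phi_l\begin{pmatrix}b\\0\end{pmatrix},\qquad\beta=\begin{pmatrix}-ab\\T^{-1/2}W'(aL-\Psi B'J)Yb\end{pmatrix},$$
with error vector $\Phi\xi$, where $\xi\sim N(0,I)$ is independent of $Y$. For each value of $Y$, this DGP has non-random $\tilde X$, $\alpha_l$ and $\beta$. The vectors $\alpha_l$ and $\beta$ are bounded, and $\beta_1\le-a/2$.

To check the eigenvalue bounds, let $Y_1$ be the first $d$ rows of $Y$ and $Y_2$ the others. Then
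$$\tilde X=L\begin{pmatrix}Y_1&0\\Y_2&\sqrt T\,I\end{pmatrix}.$$
Since $d-k=T-K$, we have $\sqrt d-\sqrt k\ge(T-K)/(2\sqrt T)$. By Lemma 4(ii) and (B5), for small $a$ the smallest singular value of $Y_1$ exceeds $(1-\tau)\sqrt T/4$ with probability approaching one. Together with $\|Y\|<4\sqrt T$, this shows that the DGP satisfies all three assumptions, with fixed constants, with probability approaching one.

With $(Z,w)=\mathcal T(Y,\xi)$, the data are
$$X=[LZ,\ \sqrt T\,W]$$
and
$$y=-a(LYb+aF\Phi\xi)+(aL-\Psi B'J)Yb+S\Phi\xi=\Psi w .$$
Let $\mathbb P_-$ be their law after averaging over $Y$. Reversing the signs of $\beta$, of every $\alpha_l$ and of the errors gives a second mixture $\mathbb P_+$, under which $\beta_1\ge a/2$. This operation keeps $\tilde X$ and $X$, and changes the sign of $y$.

The law $\mathbb Q$ is invariant under $w\mapsto-w$. By Lemma 4(i), the total variation distance between $\mathbb P_-$ and $\mathbb P_+$ is at most $1/4+o(1)$. Every estimator therefore satisfies
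$$\mathbb P_-[\hat\theta\ge0]+\mathbb P_+[\hat\theta<0]\ge3/4-o(1).$$
Under one of the mixtures, its error is at least $a/2$ with probability at least $3/8-o(1)$. Discarding the vanishing fraction of DGPs that violate the assumptions gives (2) with $\delta=a/2$. □

*Proof of Theorem 3.* We verify the conditions of Lemma 5 in each case.

(i) Let $j(t)=(t-1)\bmod(h+1)$. For $p\in(0,1)$, take $\sigma_t^2=p^{j(t)}$ and $\phi=(-1,\dots,-1)'$. For each $t\in\{1,\dots,T\}$ with $j(t)\ge1$, give $N$ the column $N_t=(e_t-e_{t-1})/\sigma_{t-1}$. Then $T-d=\lceil T/(h+1)\rceil$, so $k\ge\eta T$ for some $\eta>0$ that does not depend on $p$. Differencing the moving sum gives
$$N_t'D(\phi)N_s=\frac{\mathbb E[(\varepsilon_{t-h-1}-\varepsilon_{t-1})(\varepsilon_s-\varepsilon_{s-1})]}{\sigma_{t-1}\sigma_{s-1}}.$$
For column indices $t$ and $s$, this equals $1$ if $s=t$, $-\sqrt p$ if $s\in\{t-1,t-h\}$, $p$ if $s=t-h-1$, and zero otherwise. Each row and column of $N'D(\phi)N-I$ thus has absolute sum at most $3\sqrt p$. This bounds the spectral norm, and it remains to choose $p$ with $3\sqrt p\le c_0\eta$.

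(ii) Take $\sigma_t^2=1$ and $\phi=e_1$. Fix an integer $q$ with $(q+1)/(2q+1)<\tau$, and divide time into blocks of length $2q+1$. For each complete block, give $N$ the columns
$$p^je_{2j-1}+p^{-j}e_{2j},\qquad j=1,\dots,q,$$
with positions counted within the block. Then $k\ge\eta T$ for some $\eta>0$ that does not depend on $p$. The last period of each block is unused, so $N'D(\phi)N$ is block diagonal. Each block has ones on the diagonal, $p$ on the first subdiagonal and zeros elsewhere. Choose $p=c_0\eta$.

(iii) Take $\sigma_t^2=1$. Let $s=\lceil4\log_2h\rceil$, $q=\lfloor h/s\rfloor$ and $\omega_0=2\pi/q$. Since $\tau<1$, a large $C_*$ ensures that $h$ exceeds any given absolute constant and that $\tau>6/q$.

The function $g(\omega)=|q^{-1}\sum_{j=0}^{q-1}e^{ij\omega}|^2$ satisfies $0\le g\le g(0)=1$, $|g'|\le q$ and $|g''|\le q^2$. It is at most $1/4$ for $\omega_0\le|\omega|\le\pi$. The non-negative trigonometric polynomial $g^s$ has degree at most $h$, so its mean is at least $1/(2h+1)$. Let $\chi(\omega)=\sum_{|l|\le h}\chi_le^{il\omega}$ be $g^s$ divided by its mean. Then
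$$|\chi|+|\chi'|+|\chi''|=O(h^34^{-s})=O(h^{-5})\qquad\text{for }\omega_0\le|\omega|\le\pi. \tag{12}$$

Put $\phi_l=-l\chi_l$ and $\hat\phi(\omega)=\sum_{l=1}^h\phi_le^{il\omega}$. Then $\operatorname{Im}\hat\phi=\chi'/2$. The identity $\int_{-\pi}^\pi(1-\cos lu)/(1-\cos u)\,du=2\pi l$ gives
$$\operatorname{Re}\hat\phi(\omega)=\frac1{8\pi}\int_{-\pi}^\pi\frac{\chi(\omega+u)+\chi(\omega-u)-2\chi(\omega)}{1-\cos u}\,du .$$
Let $2\omega_0\le|\omega|\le\pi$. By (12), the range $|u|\le\omega_0$ contributes $O(h^{-5})$. On the remaining range, the term $-2\chi(\omega)$ contributes $O(h^{-4})$. The other two terms contribute at least $1/4-O(h^{-5})$, because $\chi$ is non-negative with mean one and $1-\cos u\le2$. At these frequencies, therefore, $\operatorname{Re}\hat\phi\ge1/5$ and $\operatorname{Im}\hat\phi=O(h^{-5})$.

Let $D^\circ$ be the circulant completion of $D(\phi)$, so that $D^\circ-D(\phi)$ has rank at most $h$. Take the real span of the Fourier vectors with frequencies $2\omega_0\le|\omega|\le\pi$, and intersect it with $\ker(D^\circ-D(\phi))$. The resulting space has dimension $d\ge(1-4/q)T-h-1$. On it, the bilinear form of $D(\phi)$ has symmetric part at least $I/5$ and skew-symmetric part of norm $O(h^{-5})$.

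Let $N$ be a basis of this space that is orthonormal for the symmetric part. Then $\|N\|\le\sqrt5$ and $\|N'D(\phi)N-I\|=O(h^{-5})$. For large $h$, Lemma 5 applies with $\eta=1/q\ge1/h$. □

Corollary 1 follows from Theorem 1(i) and cases (i) and (ii) of Theorem 3.

## B Matrix and probability basics

**(B1)** Under Assumption *Regular Errors*, a linear form in the errors with coefficient vector $u$ has variance at most $C\|u\|^2$. A quadratic form with matrix $A$ has variance at most $C\|A\|_F^2$. Both follow by expanding the square.

**(B2)** If $A$ has at least $j+j'$ singular values that are at least $s$, and $B$ has rank at most $j$, then $\|A-B\|_F^2\ge j's^2$. This follows from the Eckart–Young theorem.

**(B3)** If $f$ is a continuous map from a closed ball centred at zero in $\mathbb R^h$ to $\mathbb R^h$, and $\gamma'f(\gamma)>0$ on the boundary, then $f$ has a zero. This follows from Brouwer's fixed point theorem.

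**(B4)** For a smooth function $f$ on a fixed rectangle, $\sup|f|\le C\sum_{\mathcal S}\int|\partial_{\mathcal S}f|$. The sum is over all subsets $\mathcal S$ of the coordinates, and $\partial_{\mathcal S}$ differentiates once in each coordinate of $\mathcal S$. This follows from the fundamental theorem of calculus, applied one coordinate at a time.

**(B5)** Let $k\le d$. With probability at least $1-2e^{-u^2/2}$, all singular values of a $d\times k$ standard Gaussian matrix lie in $[\sqrt d-\sqrt k-u,\ \sqrt d+\sqrt k+u]$ (Davidson and Szarek 2001, Theorem II.13).

**(B6)** Let $Z$ be a standard Gaussian vector, and let $f$ be $\ell$-Lipschitz on a set $\mathcal K$ of positive probability. Then
$$\operatorname{Var}(f(Z)\mid Z\in\mathcal K)\le\ell^2/\mathbb P[Z\in\mathcal K].$$
To see this, extend $f$ to the whole space with the same Lipschitz constant and apply the Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.20).
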